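# A sharp capacity law for synaptic working memory at strong coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the synaptic theory of working memory (WM), stored items take turns in emitting population bursts that refresh their facilitated synapses. How many items can share the cycle has so far been estimated heuristically. We prove a capacity law for the exact neural mass model of Taher, Torcini and Olmi without cross-excitation. We work in the limit of strong self-excitation, narrow heterogeneity and strong feedback inhibition. We assume that the facilitation time $\tau_f$ is much longer than the depression time $\tau_d$, and that $\tau_d$ is at least the interval $T_b$ between bursts. The capacity is then

$$\frac{\tau_d}{T_b}\left(\ln\frac{(1-e^{-1})\,\tau_f}{(1-U)\,\tau_d}+o(1)\right)$$

up to an additive error of two, where $U$ is the baseline utilization. The lower bound is attained by states that withstand small arbitrary inputs. The upper bound covers every solution in which the stored groups burst in separate time windows, with bounded pauses, and all excitatory populations are otherwise quiet. It assumes neither periodicity nor stability. The law counts chunks, that is, groups of populations that burst together. If the coupling to the inhibitory pool is scaled with the chunk size, the number of stored items is unbounded. A weaker upper bound holds for all $\tau_f>\tau_d$.

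## Author summary

People can keep only a few things in mind, although each may have many parts. One explanation is that memories are held in synapses whose strength fades, so that the brain must refresh them in turn. This idea has produced a formula for the number of memories that can be held, supported by approximate arguments and simulations. We turn a corrected version of the formula into a theorem for a model derived from spiking neurons, in the limit of strong connections and slow facilitation. We show that refreshing the memories in a fixed rotation works up to the predicted number, and that an irregular order cannot do appreciably better. We also show that the same circuit can refresh many items in a single turn. Its limit therefore applies to groups of items, as the human limit does.

## Introduction

The capacity of working memory (WM) is measured in chunks, groups of elementary items that are handled as a whole [1,2]. For instance, about four visual objects can be retained whether each has one relevant feature or several [3].

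The synaptic theory of WM [4] proposes a mechanism for this limit. Each item is coded by an excitatory population whose recurrent synapses depress and facilitate [5]. Loaded populations emit population bursts (PBs) that renew the facilitation, and a shared inhibitory pool makes them burst one at a time. Mi, Katkov and Tsodyks [6] argued that a cycle of PBs cannot outlast the time that the synaptic efficacy takes to peak after a PB. Dividing this time by the interval $T_b$ between PBs gives their estimate

$$N\simeq\frac{\tau_d}{T_b}\ln\frac{\tau_f/\tau_d}{1-U}.\tag{1}$$

Taher, Torcini and Olmi [7] built the circuit from quadratic integrate-and-fire neurons, whose population dynamics has an exact low-dimensional description [8], and carried Eq (1) over to it. The same basic capacity underlies the theory of Zhong, Katkov and Tsodyks [9], in which additional dedicated populations form chunks.

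The argument behind Eq (1) presumes a periodic rotation with one item per PB. It does not show that such a rotation exists up to the stated length, or that an irregular order of PBs cannot hold more. The rigorous results that we know for spiking networks with short-term plasticity concern mean-field limits and stationary states [10,11], and do not address capacity.

We prove matching bounds for the model of [7] without cross-excitation, at strong coupling and for slow facilitation. The result changes the constant in the logarithm and identifies $T_b$. It also shows that the bounded quantity is the number of chunks.

Several ideas come from earlier work. The role of the peak of the efficacy is due to [6]. Storing items in separate time slots goes back to Lisman and Idiart [12]. Binding by synchrony within a slot was suggested in [3] and studied in other network models in [13,14].

The theorems are stated in Results, their scope is examined in the Discussion, and the proofs are given in Methods.

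## Results

We consider $M$ excitatory populations, one per item, and one inhibitory pool. Time is measured in units of the common membrane time constant. Population $k$ has firing rate $r_k$ and mean membrane potential $v_k$. We write $R_k=\pi r_k$ and denote the synaptic efficacy by $p_k=u_kx_k$. For $k=1,\dots,M$,

$$\begin{aligned}
\dot R_k&=\Delta+2R_kv_k, &\dot v_k&=v_k^2-R_k^2+H+I_k(t)+Kp_kR_k-g\,r_0,\\
\dot x_k&=\frac{1-x_k}{\tau_d}-u_kx_kr_k, &\dot u_k&=\frac{U-u_k}{\tau_f}+U(1-u_k)r_k .
\end{aligned}\tag{2}$$

The pool obeys

$$\dot R_0=\Delta+2R_0v_0,\qquad \dot v_0=v_0^2-R_0^2-h^2-\kappa r_0+S,\qquad S=a\sum_{k=1}^M r_k.\tag{3}$$

Here $0<U<1$, $h>0$ and $\kappa\ge0$. The variables satisfy $R_k>0$, $U\le u_k\le1$ and $0<x_k\le1$, and the inputs $I_k$ are measurable and locally bounded. In the notation of [7], $J_{ee}^{(s)}=\pi K$, $J_{ee}^{(c)}=0$, $J_{ie}=a$, $J_{ei}=-g$ and $J_{ii}=-\kappa$. The background current is included in $H$ and $h$.

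### Strong self-excitation and the inter-burst interval

The multi-item simulations in [7] use strong self-excitation and narrow heterogeneity. Accordingly, we fix $D>0$ and $H$ and take $K$ large, with

$$\Delta=D/K,\qquad -3(D/4)^{2/3}<H\le0 .\tag{4}$$

In terms of $\rho=KR$, an excitatory population with external current $Q=H+I_k-gr_0$ satisfies

$$\dot\rho=D+2\rho v,\qquad \dot v=v^2+Q+(p-\rho/K^2)\rho .\tag{5}$$

As $K\to\infty$ this becomes

$$\dot\rho=D+2\rho v,\qquad \dot v=v^2+Q+p\rho .\tag{6}$$

A PB corresponds to a blow-up of Eq (6). The *reset solution* is the solution that starts from $\rho=0$, $v=-\infty$ (Lemma 1). We denote its blow-up time for $Q=H$ by $T[p]$ and define

$$T_b=T[1].$$

This time is finite. Rescaling Eq (6) shows that $D^{1/3}T_b$ depends only on $HD^{-2/3}$.

### Juggling of chunks

Fix tolerances $0<\delta<T_b/8$, $\theta\ge1$ and $B\ge2$. An excitatory population is *quiet* when $\rho\le\theta$ and $v\le\theta$. *Chunks* are disjoint nonempty sets $\mathcal C_1,\dots,\mathcal C_n$ of excitatory populations.

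**Definition.** A solution on $[0,\infty)$ *juggles* these chunks if there are windows $W_i=[t_i,t_i+\delta]$, with $4\delta\le t_{i+1}-t_i\le B\tau_d$, each assigned to one chunk, such that:

1. every chunk has infinitely many windows;
2. each member $k$ of the chunk assigned to $W_i$ fires at least half a spike per neuron there, that is, $\int_{W_i}r_k\,dt\ge\frac12$;
3. every excitatory population is quiet outside the windows of its own chunk.

Populations that belong to no chunk are always quiet. The windows may be assigned in any order.

We require each chunk to drive the pool strongly, while the total coupling stays bounded:

$$a|\mathcal C_c|\ge a_0\quad(c=1,\dots,n),\qquad aM\le A.\tag{7}$$

If $a\ge a_0$, the first condition holds for all chunks.

We say that a statement holds *at strong coupling* if it is true when the parameters are chosen in the following order:

- $\delta$ is small enough, and then $\theta$ is large enough;
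- $a_0$ is large enough, and $A\ge a_0$ is arbitrary;
- $g$ is large enough, and finally $K$ is large enough.

The thresholds must be uniform over all $M$, $a$ and chunks that satisfy Eq (7).

### Memory capacity

Set

$$T_*=\tau_d\ln\frac{(1-e^{-1})\,\tau_f}{(1-U)\,\tau_d}.\tag{8}$$

**Theorem 1.** *Fix $U,D,H,h,\kappa,B$ as above and $\varepsilon>0$. There are constants $y_0$ and $\Gamma_0$ such that, if $\tau_d\ge T_b$ and $\tau_f\ge\Gamma_0\tau_d$, the following hold at strong coupling.*

*(a) Suppose that $y_0\tau_d\le nT_b\le T_*-\varepsilon\tau_d$. For any $n$ chunks and any cyclic order, there is a nonempty open set of initial conditions from which the circuit juggles these chunks in this order, for all inputs with $|I_k(t)|\le1/g$.*

*(b) Suppose that all excitatory populations receive the same input $I(t)\in[-\theta,0]$. Then every solution that juggles $n$ chunks satisfies $(n-2)T_b\le T_*+\varepsilon\tau_d$.*

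We take $\Gamma_0$ so large that the range in (a) contains an integer $n$. Consider a circuit with $I=0$, $a\ge a_0$ and $M\ge T_*/T_b$. The largest number $N$ of chunks that it can juggle satisfies

$$\left\lfloor\frac{T_*-\varepsilon\tau_d}{T_b}\right\rfloor\le N\le\frac{T_*+\varepsilon\tau_d}{T_b}+2 .\tag{9}$$

For fixed $\tau_d$ and large $\tau_f$, the capacity thus differs from $T_*/T_b$ by less than three. In (b), $H$ acts as the ceiling of a nonspecific drive. No modulation of that drive within the stated range can beat the bound.

An upper bound also holds without any separation of the synaptic time scales. For $\tau_f>\tau_d$, let $T^\sharp$ be the unique positive root of

$$e^{T/\tau_d}-1=\frac{3\,\tau_f}{(1-U)\,\tau_d}\,e^{(T+\delta)/\tau_f}.\tag{10}$$

**Theorem 2.** *Fix $U,D,H,h,\kappa$, the tolerances, and any $\tau_f>\tau_d>0$. There are $a_0,g_0,K_0$ with the following property. Let $g\ge g_0$ and $K\ge K_0$, and let all excitatory populations receive the same input $I(t)\le0$. Then, for any $M$, every solution that juggles $n$ chunks with $a|\mathcal C_c|\ge a_0$ satisfies*

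$$(n-2)(T_b-2\delta)\le T^\sharp+\delta .$$

Both upper bounds rest on one mechanism. Each inhibitory volley almost erases the differences in rate and potential between the populations, so the next PB goes to a population of highest efficacy. If two chunks are past the peak of their efficacy, one can burst only by leaving the other behind at a lower value. Efficacies cannot decrease in this way forever. At some point, therefore, all chunks but one have burst recently.

### Chunks and items

The bounds in Eq (9) do not involve the sizes of the chunks. Since the thresholds are uniform under Eq (7), Theorem 1(a) has the following consequence.

**Corollary.** *In the setting of Theorem 1, fix $n$ as in (a), take $A=2na_0$, and fix $g$ and $K$ large enough. For every $m\ge1$, the circuit with $M=2nm$ and $a=a_0/m$ can juggle any $nm$ of its items, divided in any way into $n$ chunks of size $m$. The other items stay quiet.*

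In [7], an item counts as retained if its population keeps emitting PBs. In that sense the number of items is unbounded, even though the synapses, the heterogeneity, the self-excitation and the inhibitory strength are fixed. Members of a chunk have no connections with each other. They remain bound because they share the same synaptic history and all burst before the pool responds.

## Discussion

Theorem 1 confirms the form of Eq (1) at strong coupling and amends it in three ways.

First, the formula counts chunks. The circuit needs no additional populations to hold many items in a few chunks. Unlike the mechanism of [9], however, it stores no order within a chunk.

Second, the logarithm contains the factor $1-e^{-1}$. Near capacity, each PB consists of one spike per neuron and occurs with $u\simeq1$. Under Eq (2) it therefore consumes the fraction $1-e^{-1}$ of the resources.

Third, the inter-burst interval depends on the heterogeneity. For $H=0$ we have $T_b\propto(J_{ee}^{(s)}\Delta)^{-1/3}$, whereas the estimate of $T_b$ in [7] does not contain $\Delta$. Spontaneous firing, which is proportional to $\Delta$, is what lets a quiet population sense its own synapses.

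For the synapses of [7], Eq (8) gives $T_*\simeq356$ ms, against $447$ ms from Eq (1). With the interval of about $65$ ms measured there, the two values correspond to $5.5$ and $6.9$ items. The simulated capacity is $5$. This comparison is only indicative, because our thresholds on $\tau_f/\tau_d$, $g$ and $K$ are not explicit and the simulated circuit has cross-excitation.

The theorems concern maintenance, and we have not analysed loading protocols. They rely on Lorentzian heterogeneity and on the population-level synapses of [7]. They do not bound states in which several chunks are active at once, or circuits whose inhibition is too weak to erase differences in membrane potential.

## Methods

We write $\Gamma=\tau_f/\tau_d$. A synapse is *free* if it follows Eq (2) with $r=0$. The free equations are linear and stable. Hence, while $\rho$ is bounded, the true synapse stays within $O(1/K)$ of the free one, uniformly in time. A free synapse has $\dot p\le0$ exactly when

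$$\Gamma\,u(1-x)\le x(u-U).\tag{11}$$

An instantaneous emission of $\nu$ spikes per neuron maps $(u,x)$ to

$$u_\nu=1-(1-u)e^{-U\nu},\qquad x_\nu=x\exp\Big(-\int_0^\nu u_{\nu'}\,d\nu'\Big).\tag{12}$$

Each right-hand side of Eq (6) is nondecreasing in the other variable. By Kamke's comparison theorem [15], a subsolution that starts below a solution, in both components, stays below it. In particular, solutions of Eq (5) are subsolutions of Eq (6) with any larger $p$ and $Q$.

### Dynamics between bursts

**Lemma 1.** *Let $0\le p\le1$ and $|Q|\le|H|+1$.*

*(i) As $L\to\infty$, the solutions of Eq (6) that start with $\rho$ bounded and $v\le-L$ converge to one solution, the reset solution. It satisfies $\rho\le Dt$ for small $t$. On compact intervals of positive times, and as long as it stays below a fixed bound, the convergence is uniform in $p,Q$, and the solution is Lipschitz in $p,Q$ for the supremum norm.*

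*(ii) If a solution exists on $[t,t+\gamma]$, then $v(t)\le\sqrt{|H|+1}+1/\gamma$.*

*(iii) $T_b<\infty$.*

*Proof.* (i) For $v<0$ put $\sigma=-1/v$ and $f=\rho\sigma^2$. Then

$$\dot\sigma=1+Q\sigma^2+pf,\qquad \dot f=D\sigma^2+2Q\sigma f+2pf^2/\sigma .$$

The right-hand side is Lipschitz on the cone $0\le f\le\sigma\le\sigma_0$, including its vertex. For small $\sigma_0$ it points inward on the sides $f=0$ and $f=\sigma$, and $\dot\sigma\ge\frac12$. The reset solution is the one that starts at the vertex.

The initial states in (i) lie in the cone, within $O(1/L)$ of the vertex. Once a solution has left through $\sigma=\sigma_0$, its $v$ is bounded below. Gronwall's inequality gives the convergence and the Lipschitz dependence. The bound on $\rho$ follows by starting from $\rho=0$, because $\dot\rho\le D$ while $v<0$.

(ii) Where $\hat v=v-\sqrt{|H|+1}$ is positive, it satisfies $\dot{\hat v}\ge\hat v^2$.

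(iii) For $p=1$ and $Q=H$, the reset solution lies below its own forward translates, so it is nondecreasing. An equilibrium would require $v^2+H+D/(2|v|)=0$. This expression is at least $H+3(D/4)^{2/3}>0$. The solution is therefore unbounded. So is $v$, and (ii) forces blow-up. ∎

We use three consequences of Lemma 1.

- Reset solutions are bounded above by a constant $C(\gamma)$ at all times $t\le2T_b$ that precede blow-up by at least $\gamma$.
- Finite blow-up times depend continuously on the data.
- Part (i) also applies to Eq (5), since a bounded $\rho$ changes $p$ only by $O(K^{-2})$.

Let $\mathcal P$ be the set of Lipschitz functions $p:[0,\infty)\to[1-\eta_0,1]$ with $|\dot p|\le\eta_0$.

**Lemma 2.** *For small enough $\eta_0=\eta_0(D,H)$ the following hold.*

*(i) $|T[p]-T[\tilde p]|\le C\|p-\tilde p\|_\infty$ for $p,\tilde p\in\mathcal P$.*

*(ii) For every $\gamma>0$ there is $\gamma'\in(0,\gamma]$ such that, if $p\in\mathcal P$ and $0\le\hat p\le p-\gamma$ on $[0,T[p]+\gamma]$, then $T[\hat p]\ge T[p]+\gamma'$.*

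*Proof.* (i) Let $d=\|p-\tilde p\|_\infty\le\eta_0$. Choose $t_0<t_1<T_b$ so that the reset solution for $p=1$ has $v(t_0)>\sqrt{|H|}+1$. For small $\eta_0$ the same holds throughout $\mathcal P$. The solutions for $p$ and $\tilde p$ then exist up to $t_1$ and differ there by $O(d)$. After $t_0$ they satisfy $\dot\rho\ge D$ and $\dot v\ge1+\rho/2$, and they blow up before $t_0+1$. Hence

$$(\tilde\rho,\tilde v)(t_1)\ge(\rho,v)(t_1-C_1d)$$

for a constant $C_1$.

Put $s(t)=t_1-C_1d+(1-4d)(t-t_1)$. For $t_1\le t\le t_1+1$ we have $t-s(t)\le(C_1+4)d$. If $\eta_0(C_1+4)\le1$, this gives $p(s(t))\le\tilde p(t)+2d$. Since $4d\,\dot v\ge2d\rho$, the pair $(\rho,v)(s(t))$ is a subsolution for $\tilde p$. Thus $T[\tilde p]\le T[p]+(C_1+4)d$. The reverse bound follows by symmetry.

(ii) For $\lambda<1$, the pair $(\lambda^{-1}\rho(\lambda t),\lambda v(\lambda t))$ is the reset solution with current $\lambda^2H\ge H$ and efficacy $\lambda^3p(\lambda t)$. It blows up at $T[p]/\lambda$. Choose $\lambda$ close to $1$, uniformly over $\mathcal P$, so that this time is at most $T[p]+\gamma$ and $\lambda^3p(\lambda t)\ge p(t)-\gamma$ until then. Comparison gives $T[\hat p]\ge T[p]/\lambda$. Since $T[p]\ge T_b$, we can take $\gamma'=T_b(\lambda^{-1}-1)$. ∎

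### The inhibitory pool

Put $w_0=v_0+iR_0$ and $Q_0=S-h^2-\kappa r_0$, so that $\dot w_0=w_0^2+Q_0+i\Delta$. The quantity $Y=R_0/(1+|w_0|^2)$ is small when the neurons of the pool are synchronized.

**Lemma 3.** *For any state of the pool:*

*(i) if $\int_t^{t+\delta}S>2/\delta+3\delta h^2+\kappa/\pi$, then $\int_{t-\delta}^{t+2\delta}R_0>1$;*

*(ii) on an interval of length $\ell$, $\int R_0\le\pi+(1+\Delta)\ell+\int S$;*

*(iii) $\dot Y\le(1+h^2+\kappa+S)Y+\Delta$.*

*Proof.* (i) We adapt the classical Riccati argument of oscillation theory [16]. Suppose that $\psi(s)=\int_{t-\delta}^sR_0$ stays at most $1$. Then $V=v_0+R_0\tan\psi$ is finite and satisfies

$$\dot V=V^2+Q_0+\Delta\tan\psi\ge V^2+Q_0 .$$

Let $\chi$ equal $1$ on $[t,t+\delta]$ and decrease linearly to $0$ at $t-\delta$ and $t+2\delta$. Integration by parts gives

$$\int\chi^2Q_0\le\int(-2\chi\dot\chi V-\chi^2V^2)\le\int\dot\chi^2=2/\delta,$$

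which contradicts the hypothesis.

(ii) The angle $\arg(w_0+i)$ lies in $(0,\pi)$. Its derivative is

$$R_0-1+\frac{(1-Q_0)(1+R_0)+\Delta v_0}{|w_0+i|^2}\ge R_0-1-S-\Delta .$$

(iii) Direct computation gives

$$\dot Y=\frac{2v_0(1-Q_0)}{1+|w_0|^2}\,Y+\Delta\,\frac{1+v_0^2-R_0^2}{(1+|w_0|^2)^2}.$$

Both $|2v_0|$ and $|2v_0R_0|$ are at most $1+|w_0|^2$. ∎

The last identity holds for any population. It also shows that $Y$ cannot reach zero while the external current is integrable, so there is no blow-up at finite $K$.

### Population bursts

**Lemma 4.** *Let $K\to\infty$. For each $K$ take an excitatory population such that $(\rho,v)(0)$ and, for every $t$, the integral $\int_0^t|Q|$ are bounded independently of $K$. Along a subsequence there is $t^*\in(0,\infty]$ such that $(\rho,v)$ stays bounded on each $[0,t]$ with $t<t^*$. If the currents are uniformly bounded, $t^*$ is the blow-up time of Eq (6) with the limiting data.*

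*If $t^*<\infty$ and the limiting free synapse has $u,x\ge0.9$ at $t^*$, there are times $t_K\to t^*$ with*

$$\int_0^{t_K}r\,dt\to1,\qquad\rho(t_K)=1,\qquad v(t_K)\to-\infty .$$

*Proof.* Put $F=\int_0^tQ$, $\tilde v=v-F$, $w=\tilde v+iR$ and $E=|w|^2/\rho$. Then

$$\dot w=(w+F)^2+p\rho+i\Delta,\qquad
\dot E=\Big(2F-\frac D\rho\Big)E+2\tilde v\Big(p+\frac{F^2}\rho\Big)+\frac{2D}{K^2}.\tag{13}$$

*Approach to the burst.* The functions $F$ have locally bounded variation. By Helly's selection theorem we may assume that they converge pointwise and that the initial data converge. By Gronwall's inequality, $(\rho,\tilde v)$ converges locally uniformly to the solution of

$$\dot\rho=D+2\rho(\tilde v+F),\qquad \dot{\tilde v}=(\tilde v+F)^2+p\rho,$$

with a free synapse, on its maximal interval $[0,t^*)$.

If $t^*<\infty$, the limiting $\tilde v$ increases to $+\infty$. We must have $\int^{t^*}\tilde v=\infty$. Otherwise $\rho$ would be bounded, so $\dot{\tilde v}\le2\tilde v^2$ near $t^*$, which makes the integral diverge. It follows that $\rho\to\infty$ and, by Eq (13), that $E\to\infty$.

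A diagonal argument now gives times $t_0\to t^*$ at which $\tilde v>0$ and $\int_0^{t_0}r\to0$, and at which the values $\rho_0,E_0$ tend to infinity with $E_0+\ln\rho_0=o(\ln K)$.

*Duration and spike count.* Let $[t_0,t_K)$ be the maximal interval, of length at most $1$, on which $\rho>1$ and $E>E_0/2$. There $|w|^2=E\rho\to\infty$ uniformly. With $\phi=\arg w\in(0,\pi)$, Eq (13) gives

$$\frac d{dt}\Big(-\frac1w\Big)=1+o(1),\qquad
\dot\phi=R\Big(1-\frac{F^2}{|w|^2}-\frac pE+\frac{D\tilde v}{\rho|w|^2}\Big)=(1+o(1))R .$$

By the first relation, $t_K-t_0\to0$. By the second, $\phi$ increases. We also have $\sin^2\phi=\rho/(K^2E)$, so $\phi(t_0)\to0$. Up to $o(1)$, the population has therefore emitted $\nu=\phi/\pi$ spikes per neuron, and its synapse is given by Eq (12).

Let $p_-$ and $p_+$ be the limiting efficacies for $\nu=0$ and $\nu=1$. Then $p_+/p_-\le e^{-0.9}/0.9<\frac12$.

*End of the burst.* Put $\lambda=\int_{t_0}^t2\tilde v$, so that $\ln\rho=\ln\rho_0+\lambda+o(1)$. The function $\lambda$ increases while $\phi<\pi/2$ and decreases afterwards. Hence $\int\rho^{-1}|d\lambda|=O(1)$. With the integrating factor $m=\exp\int_{t_0}^t(D/\rho-2F)=1+o(1)$, Eq (13) becomes

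$$mE=E_0+\int mp\,d\lambda+O(1).\tag{14}$$

The interval therefore cannot end before $\phi=\pi/2$. At that moment $\rho=K^2E$ and $1\le E\le2(E_0+\ln\rho)$, so $\ln\rho=(2+o(1))\ln K$.

Where $\rho\le K^2$ we have $\sin\phi=o(1)$. There $p=p_-+o(1)$ while $\lambda$ increases, and $p=p_++o(1)$ while it decreases. Where $\rho>K^2$, the variation of $\lambda$ is $o(\ln K)$. For $\phi\ge\pi/2$, Eq (14) thus gives

$$mE\ge\big(2p_--2p_+-o(1)\big)\ln K\gg E_0 .$$

The interval must end with $\rho=1$. Then $E\to\infty$, $\phi\to\pi$ and $\tilde v=-\sqrt{E-K^{-2}}\to-\infty$. ∎

Lemma 4 applies to every sequence of data. The estimates that we draw from it are therefore uniform over data satisfying fixed bounds.

### Two populations under a common input

The next estimate holds at finite $K$ and does not depend on the input.

**Lemma 5.** *Let populations $j$ and $k$ receive the same external current, and put*

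$$\alpha=\frac{v_k-v_j}{\rho_k},\qquad\beta=1-\frac{\rho_j}{\rho_k},\qquad z=\max(0,\alpha,\beta).$$

*Suppose that $\rho_j\le\theta$ and $p_j\ge2\theta/K^2$ on $[s-\delta,s']$, and that $p_k\le p_j+\mu$ on $[s,s']$, where $\mu\ge0$. Then*

$$z(s')\le e^{2\theta(s'-s)}\Big[z_0\exp\Big(-\int_s^{s'}\frac D{\rho_k}\Big)+\mu(s'-s)\Big],$$

*where $z_0$ depends only on $D$ and $\delta$.*

*Proof.* The common current cancels from Eq (5), leaving

$$\dot\alpha=-\frac D{\rho_k}\alpha-\rho_k\alpha^2+p_k-p_j+\Big(p_j-\frac{\rho_j+\rho_k}{K^2}\Big)\beta,\qquad
\dot\beta=-\frac D{\rho_k}\beta+2\rho_j\alpha .$$

The last term of $\dot\alpha$ is at most $p_j\max(\beta,0)$. This is clear for $\beta\ge0$. For $\beta<0$ we have $\rho_k<\rho_j\le\theta$, so the bracket is nonnegative.

Since $\beta<1$, it follows that $\dot\alpha\le1-2\sqrt D\,\alpha^{3/2}$ whenever $\alpha>0$. After a time $\delta$ this bounds $\alpha$ independently of its initial value. Hence $z(s)\le z_0$.

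On $[s,s']$ the two equations give $\dot z\le(2\theta-D/\rho_k)z+\mu$ almost everywhere. Integration proves the claim. ∎

### Upper bound for arbitrary synaptic time scales

*Proof of Theorem 2.* Choose one *representative* population from each chunk. For $i\ge2$, let $k(i)$ be the representative assigned to $W_i$. Let $s_i$ be the first time in $W_i$ at which it has $\max(\rho,v)=2\theta$. This time exists for large $K$, because a bounded $\rho$ gives only $O(1/K)$ spikes.

**Step 1: reset.** We say that a population is *reset* at time $s$ if $\rho(s)\le2\theta$ and $v(s)\le-L$, where $L\ge2\theta$ is a large constant. It then stays below the solution of Eq (6) with $p=1$ and $Q=H$ that starts at $(2\theta,-L)$. Lemma 1(i) and Fatou's lemma give

$$\rho\le C_*\ \text{ on }[s,s+T_b-\delta],\qquad\int_s^{s+\delta}\frac D\rho\ge\Lambda(L).\tag{15}$$

Here $C_*$ is independent of $L$, and $\Lambda(L)\to\infty$ as $L\to\infty$. Put $B'=B\tau_d+\delta$, and fix $L$ and $\mu>0$ so that

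$$e^{2\theta B'}\big(z_0e^{-\Lambda(L)}+\mu B'\big)<\tfrac12 .\tag{16}$$

Let $G=L+2\theta+3\delta(L^2+2\theta)$. Suppose that a population has $\rho,v\le2\theta$ on an interval of length at most $3\delta$ on which $g\int r_0\ge G$. Then it is reset within that interval. Indeed, if $v$ stayed above $-L$, integrating Eq (5) would lower $v$ by at least $L+2\theta$, which is a contradiction.

For large $a_0$, Lemma 3(i) gives $\int_{t_i-\delta}^{t_i+2\delta}r_0>1/\pi$. On $[t_i-\delta,s_i]$ we have $g\int r_0<G$. Otherwise $k(i)$ would be reset and, by Eq (15), could not fire half a spike in $W_i$. Take $g\ge2\pi G$. Then every representative other than $k(i)$ is reset in $[s_i,t_i+2\delta]$.

By Eq (15), $t_{i+1}-t_i>T_b-2\delta$ whenever $k(i+1)\ne k(i)$. Consequently, an interval that contains the starting times of windows of $m$ different chunks has length at least

$$(m-1)(T_b-2\delta).\tag{17}$$

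**Step 2: priority.** Suppose that $k=k(i+1)$ is reset at some $s\in[s_i,t_i+2\delta]$. By Step 1, this holds if $k\ne k(i)$. We claim that, for every representative $j\notin\{k(i),k\}$,

$$p_k>p_j+\mu\quad\text{at some time in }[s,s_{i+1}].\tag{18}$$

Population $j$ is quiet from $t_i-3\delta$ to $s_{i+1}$. From $t_i-\delta$ on, $p_j$ is thus bounded below by a positive constant. If Eq (18) failed, Lemma 5 and Eqs (15) and (16) would give $z(s_{i+1})<\frac12$. At that time, however, $j$ is quiet and $\max(\rho_k,v_k)=2\theta$. This implies $\beta\ge\frac12$ or $\alpha\ge\frac12$.

**Step 3: descent.** Call $T$ a *horizon* if the following holds for all late windows: the free efficacy, started from the state of the representative at the end of its window, is nonincreasing after a time $T$.

Given a horizon, call a representative *old at step $i$* if its last window among $W_1,\dots,W_i$ ended before $t_i-T$. We consider only late steps. Let $j$ be old at step $i$, and let $W_m$ be its next window. For large $K$ its synapse is nearly free until $s_m$, so

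$$p_j(t')\le p_j(t)+\mu/2\qquad(t_i\le t\le t'\le s_m).\tag{19}$$

*Claim.* If $j$ is old at step $i$, there is a step $i'\ge i$ at which $k=k(i'+1)$ is the only old representative, and $p_k\le p_j(s_i)+\mu/2$ on $[s_{i'},s_{i'+1}]$.

To prove this, start from $j_0=j$ and $\xi_0=s_i$. Given $j_l$ and $\xi_l$, let $W_{i'+1}$ be the next window of $j_l$. Then $j_l$ is old at step $i'$. If it is the only old representative, stop.

Otherwise choose another old representative $j_{l+1}$. Neither $j_l$ nor $j_{l+1}$ equals $k(i')$, which is not old. By Eqs (18) and (19), there is $\xi_{l+1}\in[s_{i'},s_{i'+1}]$ with

$$p_{j_{l+1}}(\xi_{l+1})<p_{j_l}(\xi_{l+1})-\mu\le p_{j_l}(\xi_l)-\mu/2 .$$

The next window of $j_{l+1}$ comes after $W_{i'+1}$. The times $\xi_l$ are therefore nondecreasing, as Eq (19) requires. Since efficacies lie in $[0,1]$, the procedure stops. Eq (19) then gives the bound in the claim.

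At step $i'$, at least $n-1$ chunks have windows that start in $[t_{i'}-T-\delta,t_{i'}]$. The same is true at any late step with no old representative. By Eq (17), every horizon satisfies

$$(n-2)(T_b-2\delta)\le T+\delta .\tag{20}$$

**Step 4: $T^\sharp$ is a horizon.** At the end of a window, Eq (2) gives

$$u-U\ge(1-U)(1-e^{-U/2})e^{-\delta/\tau_f}.$$

We also have $U/(1-e^{-U/2})\le2+U$. A time $t$ later, the free synapse therefore satisfies

$$\frac u{u-U}\le\frac{3e^{(t+\delta)/\tau_f}}{1-U},\qquad x\ge1-e^{-t/\tau_d}.$$

By Eq (10), condition (11) holds for $t\ge T^\sharp$. Eq (20) proves the theorem. ∎

### The sharp upper bound

*Proof of Theorem 1(b).* We keep the notation of the preceding proof, and we may assume that $(n-2)(T_b-2\delta)>T_*$. We show that $T_*+\varepsilon\tau_d/2$ is a horizon. For small $\delta$, Eq (20) then gives the result.

Fix a small $c>0$, depending on $\varepsilon$ and $U$, and take $\Gamma$ large in terms of $c$ and $B$. Since $T^\sharp=O(\tau_d\ln\Gamma)$, the ratio $(T^\sharp+B\tau_d+2\delta)/\tau_f$ is as small as we wish.

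At a late step $i$, let $j^*$ be the representative that has waited longest, among those other than $k(i+1)$. By Eq (17), its last window began more than $T_*$ before $t_i$. Hence $j^*\ne k(i)$, and

$$x_{j^*}\ge1-O(1/\Gamma)\quad\text{on }[t_i,s_{i+1}].\tag{21}$$

**Facilitation saturates.** Let $u_*$ be the lower limit, as $t\to\infty$, of the smallest $u$ among the representatives. Suppose that $u_*\le1-c$, and put $c'=c(1-e^{-U/2})/2$. In this part, "old" refers to the horizon $T^\sharp$.

A window multiplies $1-u$ by at most $e^{-U/2}$, up to an error $\delta/\tau_f$. Moreover $\dot u\ge-1/\tau_f$ at all times. Thus a representative that is not old at a late step $i$ has $u\ge u_*+c'$ from the end of its last window until $s_{i+1}$.

Take a late time $t$ at which some representative has $u_j\le u_*+c'/8$. Let $i$ be the last index with $t_i+\delta\le t$. Then $u_j\le u_*+c'/4$ on $[t_i,t]$. So $j$ is old at step $i$, and $p_j(s_i)\le u_*+c'/4$.

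The claim in Step 3 gives a step $i'$ at which only $k=k(i'+1)$ is old, with $p_k\le u_*+c'/4+\mu/2$ on $[s_{i'},s_{i'+1}]$. At that step $j^*$ is not old. By Eq (21), $p_{j^*}\ge u_*+c'-O(1/\Gamma)$ on the same interval. This contradicts Eq (18).

The representatives were arbitrary. Hence every member of every chunk eventually has $u\ge1-c$.

**Each burst contains one spike.** For a member $k$ of the chunk assigned to $W_i$, we define $s_i$ by taking $k$ as representative. Call $W_i$ *good* if each such member has $x\ge1-3c$ at its time $s_i$. We show that, in a late good window, each member emits at most $1+o(1)$ spikes as $K\to\infty$, and is reset in $[s_i,t_i+2\delta]$.

Let $t''$ be the first time at which some member has emitted two spikes since $t_i$, or $t_i+2\delta$ if that comes first. On $[t_i,t'']$ we have $\int S\le3A$. By Lemma 3(ii), $\int|Q|$ is bounded there independently of $K$. Continue $Q$ by $H$ after $t''$, and apply Lemma 4 to each member from its time $s_i$.

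A member emits $o(1)$ spikes before its burst and $1+o(1)$ during it. It is then reset and, by Eq (15), emits $o(1)$ further spikes until $t_i+2\delta$. Hence $t''=t_i+2\delta$. Each member fires at least half a spike in $W_i$, so its burst and reset do occur before $t''$.

Now let $i$ be late, and suppose that $W_i$ is good or that $W_i$ and $W_{i+1}$ belong to different chunks. In both cases Step 2 applies to each member $k$ of the chunk assigned to $W_{i+1}$. By Eqs (18) and (21), $p_k>1-2c$ at some time after its reset. From then until $s_{i+1}$, its $x$ can fall only by $O(1/K)$. So $W_{i+1}$ is good. The assigned chunk changes infinitely often, and by induction all late windows are good.

**The horizon.** At the end of a late window we have $u\ge1-c$. Since $\dot x\ge-xr$, we also have $x\ge(1-4c)/e$. A time $t$ later, the free synapse thus satisfies condition (11) provided that

$$(1-e^{-1}+2c)\,\Gamma e^{-t/\tau_d}\le(1-e^{-t/\tau_d})(1-U-c)\,e^{-t/\tau_f}.$$

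At $t=T_*+\varepsilon\tau_d/2$, the left side tends to $(1-U)e^{-\varepsilon/2}$ and the right side to $1-U$, as $c\to0$ and $\Gamma\to\infty$. The inequality therefore holds at this time, and it persists for larger $t$. ∎

### Construction of juggling states

*Proof of Theorem 1(a).* Put $y=nT_b/\tau_d\ge y_0$ and $\eta=y^{-2}$. The hypothesis on $n$ gives

$$\frac{(1-U)\tau_d}{\tau_f}\le(1-e^{-1})e^{-y-\varepsilon}.\tag{22}$$

**Step 1: ideal synapses.** In this step the constants in $O(\cdot)$ depend only on $U,D,H$.

A *schedule* up to slot $i$ assigns all integers $m\le i$ to the chunks in the prescribed cyclic order. It also gives each member $k$ of the chunk in slot $m$ a burst time $t_{m,k}$. For a parameter $\omega>0$, we call the schedule *regular* if

$$|t_{m,k}-t_{m,j}|\le\omega,\qquad|t_{m,k}-t_{m-1,j}-T_b|\le\eta T_b$$

for all applicable indices.

The *ideal synapse* of a population is free between its burst times. At each of them it jumps according to Eq (12) with $\nu=1$. For a population in no chunk it equals $(U,1)$.

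Let $d_1<d_2<\cdots$ be the times elapsed since the past bursts of a population, and let $q=e^{-U}$. Its ideal synapse is

$$u=U+(1-U)(1-q)\sum_{l\ge1}q^{l-1}e^{-d_l/\tau_f},\qquad x=1-Z_1e^{-d_1/\tau_d},$$

where the $Z_l\in[0,1]$ solve

$$Z_l=1-\big(1-Z_{l+1}e^{-(d_{l+1}-d_l)/\tau_d}\big)\exp\Big(-1+\frac{1-q}U\,(1-u^{(l)})\Big).$$

Here $u^{(l)}$ is the value of $u$ just before the $l$-th last burst.

For a regular schedule, the coefficient of $Z_{l+1}$ is $O(e^{-y})$. Up to a time $3T_b$ after slot $i$, we also have $d_l=O(ly\tau_d)$. With Eq (22), this gives

$$1-u=O(ye^{-y}),\qquad Z_1=1-e^{-1}+O(ye^{-y}).\tag{23}$$

Suppose that the corresponding burst times of two populations differ by at most $\ell$. Subtracting the formulas gives

$$|u-u'|\le(1-U)\ell/\tau_f,\qquad|Z_1-Z_1'|=O(e^{-y}\ell/\tau_d).\tag{24}$$

Let $s$ satisfy $0\le s-t_{i,j}\le\eta T_b/2$ for all members $j$ of the chunk in slot $i$. Continue all ideal synapses freely, and take $s$ as the origin of time. We call the chunk of slot $i+1$ the *due* chunk.

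Its members have $d_1\ge(1-\eta)(y-1)\tau_d$. For large $y_0$, their efficacies $p_k$, held constant after time $2T_b$, belong to $\mathcal P$. They are within $O(ye^{-y})$ of $1$ and within $O(e^{-y}\omega)$ of each other. By Lemma 2(i), any two members satisfy

$$T_b\le T[p_k]\le(1+\eta/8)T_b,\qquad|T[p_k]-T[p_j]|\le\omega/4 .\tag{25}$$

Next, compare a member of the due chunk with a member of another chunk, whose variables we mark with a prime. The corresponding bursts of the latter are later by between $(1-\eta)mT_b$ and $(1+\eta)mT_b$, for some $1\le m<n$. On $[0,(1+\eta)T_b]$ we have $d_1\le(1+2\eta)y\tau_d$. We use the identities

$$p-p'=u(x-x')-x'(u'-u),$$

$$x-x'=e^{-d_1/\tau_d}\Big[Z_1'\big(e^{(d_1-d_1')/\tau_d}-1\big)+Z_1'-Z_1\Big].$$

Together with Eqs (22)–(24), they give on this interval

$$p-p'\ge(1-e^{-1})\,e^{-y}\,\frac{mT_b}{\tau_d}\,\big[1-e^{-\varepsilon}-O(1/y)\big].$$

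This is positive for large $y_0$. Hence there is $\gamma\in(0,\eta T_b/2]$, independent of $\omega$ and of the schedule, with $p\ge p'+\gamma$. The same holds for populations in no chunk, which have $p'=U$.

Let $T_{\min}$ be the smallest $T[p_k]$ in the due chunk. By Lemma 2(ii), every population outside that chunk has

$$T[p']\ge T_{\min}+\gamma' .\tag{26}$$

**Step 2: constants and induction hypothesis.** Take

$$\theta\ge D+4+4C\big(\min(\gamma'/2,\delta/4)\big),\qquad C_h=1+h\coth(hT_b/2).$$

Choose $a_0\ge\max(4h,\,2C_h+4,\,24/\gamma')$; it will be enlarged once more below. Given $A$, choose

$$\omega\le\min\big(\delta/4,\ \gamma'/8,\ (9A^2+h^2+1)^{-1}\big).$$

Put $c_1=(1-e^{-T_b/(2\tau_d)})/2$. We say that the circuit is *ready* at time $s$ if:

- there is a regular schedule up to some slot $i$, with $0\le s-t_{i,j}\le\eta T_b/2$;
- each $u_k$ is within $c_1/g$ of its ideal value, and each $x_k$ is within $1/g$;
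- each excitatory population has $\rho_k\le\theta$ and $v_k\le-g/4$;
- the pool has $-2g\le v_0\le-g/2$, $R_0\le1$ and $Y\le K^{-1/2}$.

Take an exactly periodic fictitious past. The states that are ready at time $0$ then contain a nonempty open set. It remains to show that a ready circuit produces one burst of the due chunk, keeps the other populations quiet, and becomes ready again.

We write $o_K(1)$ for errors that vanish as $K\to\infty$ at fixed $g$. We write $o_g(1)$ for errors that vanish when $K\to\infty$ and then $g\to\infty$. All estimates for a single population are uniform. The pool depends on the populations only through $S$, whose total weight is at most $A$. The errors are therefore uniform in $M$.

**Step 3: the burst.** As long as $v_0\le3A$ and $t\le s+2T_b$, Eq (3) gives $gr_0=o_K(1)$. By Lemma 1, each population then follows the reset solution for its ideal efficacy up to $o_g(1)$, after a short initial layer. In that layer it stays quiet, because $v\le-1$ and $\theta\ge D$.

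By Eq (26), populations outside the due chunk have $\rho,v\le\theta/2$ from the end of the layer until $s+T_{\min}+\gamma'/2$. By comparison, this remains true under any additional inhibition.

Apply Lemma 4 from time $s+T_b/2$. Each member of the due chunk emits $1+o_K(1)$ spikes within a time $o_K(1)$. Its burst ends at a time

$$t_{i+1,k}=s+T[p_k]+o_g(1),$$

with $\rho_k=1$ and $v_k\to-\infty$. Afterwards it too has $\rho,v\le\theta/2$ until $s+T_{\min}+\gamma'/2$. By Eq (25), all these bursts lie in

$$J=s+T_{\min}+[-\omega/4,\,3\omega/4].$$

We must check that $v_0$ stays below $3A$ until the end of $J$. Before $J$ we have $S=O(1/K)$, so $\dot v_0=v_0^2-h^2+o_K(1)$. The pool therefore enters $J$ with $-C_h\le v_0\le0$.

Across $J$ we have $\int S=a|\mathcal C|+o_K(1)$, where $\mathcal C$ is the due chunk and $a_0\le a|\mathcal C|\le A$. While $|v_0|\le3A$, the other terms change $v_0$ by at most $1$, by the choice of $\omega$. Hence $|v_0|<3A$ throughout $J$, and the pool leaves $J$ with $v_0\ge a_0/2$.

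During $J$, $R_0$ at most doubles, up to $O(\Delta)$. Thus $Y$ is multiplied by at most $8(2+C_h^2)/a_0^2$, again up to $O(\Delta)$. Outside $J$, Lemma 3(iii) bounds the growth of $Y$ by a factor that depends only on $h$, $\kappa$ and $T_b$. If $a_0$ is large enough, we therefore have $Y\le K^{-1/2}$ from the end of $J$ until $s+T_{\min}+\gamma'/2$.

**Step 4: the inhibitory volley.** After $J$, put $\zeta=-1/w_0$. While $|\zeta|\le1$, we have $R_0|\zeta|^2=\operatorname{Im}\zeta\le2Y$ and $R_0\operatorname{Im}\zeta\le1$. Hence

$$\dot\zeta=1+(Q_0+i\Delta)\zeta^2=1-h^2\zeta^2+o_K(1),\qquad\frac d{dt}\arg\zeta=-R_0+O(1).$$

Initially $\zeta$ is within $o_K(1)$ of the interval $[-2/a_0,-1/(3A)]$. Its real part therefore crosses zero at a time $t_v$ within $3/a_0$ of the end of $J$. On an interval of length $o_K(1)$ around $t_v$, the angle $\arg\zeta$ falls from $\pi-o_K(1)$ to $o_K(1)$. On that interval, $\int r_0=1+o_K(1)$.

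Set $s'=t_v+1/g$. For large $g$ we have $s'\le s+T_{\min}+\gamma'/2$ and $0\le s'-t_{i+1,k}\le\eta T_b/2$. At time $s'$ we have $\zeta=g^{-1}(1+O(g^{-2}))+o_K(1)$. Together with the bound on $Y$, this gives the readiness condition for the pool.

Each excitatory population enters the volley with $v_k\le\theta$ and obeys $\dot v_k\le v_k^2+\theta-gr_0$. By scalar comparison, it leaves with $v_k\le\theta-g+o_K(1)\le-3g/4$. For large $g$ it still has $v_k\le-g/4$ at time $s'$.

**Step 5: closing the induction.** By Eq (25), the schedule extended by the times $t_{i+1,k}$ is regular.

Between $s$ and $s'$, the true synapses follow the ideal dynamics up to $o_K(1)$. That dynamics multiplies an error in $u$ by at most $e^{-T_b/(2\tau_f)}$. It multiplies an error in $x$ by at most $e^{-T_b/(2\tau_d)}$ and adds to it at most the error in $u$. By the choice of $c_1$, both error bounds are restored for large $K$. The circuit is thus ready at $s'$.

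Assign to the due chunk the window $s+T_{\min}+[-\delta/2,\delta/2]$. It contains $J$, and the members are quiet outside it by the choice of $\theta$. Successive windows start between $4\delta$ and $2T_b\le B\tau_d$ apart. By induction, the solution juggles the chunks in the prescribed order. ∎
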